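# The Covariates Hidden in a Design: Regression Adjustment under Any Randomization of Sublinear Relative Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under complete randomization, regression adjustment improves asymptotically on the difference in means. For restricted randomization, limit theory has largely been developed one family of rules at a time. We treat at once every known design on $N$ subjects whose relative entropy to independent assignment, with probabilities bounded away from 0 and 1, is $o(N)$. This includes every rerandomization rule with acceptance probability $e^{-o(N)}$. Responses need only bounded fourth moments.

Each such design determines $o(N)$ covariates, and the error of the unadjusted estimator splits asymptotically into an imbalance in these covariates and an independent normal term. Adjusting for them gives an asymptotically normal estimator with a conservative standard error. Asymptotically, it is at least as precise as the best linear adjustment for any given $o(N)$ covariates under independent assignment, and at least as concentrated as the unadjusted estimator under the design itself. Its target is the average effect over all but a vanishing fraction of the subjects; we give conditions under which this extends to the whole sample or population. With constant effects and a common assignment probability, ordinary analysis of covariance suffices. The order $o(N)$ cannot be enlarged.

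## 1 Introduction

A randomized trial measures the average treatment effect (ATE) with an error that comes from discrepancies between the treated and control groups. Regression is meant to remove the visible part of these discrepancies. Freedman (2008) questioned whether it does. Lin (2013), for a fixed set of subjects, and Pitkin, Berk, Brown, Buja, George, Zhang and Zhao (2013), for randomly sampled subjects, showed that a regression with interactions is asymptotically at least as precise as the difference in means, however nonlinear the response. See also Tsiatis et al. (2008).

These arguments rely on complete randomization to make the unmodeled nonlinearity behave like noise. Pitkin et al. discuss two situations in which that support is lost: assignment may depend on the covariates, and inference may be conditional on them. In both, the law of the assignment changes, and it may become entangled with the very part of the response that the regression omits. Can regression still deliver normal inference and improved precision when the assignment follows an arbitrary known rule?

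Earlier work falls into two strands. The first keeps complete randomization and lets the number of covariates grow (Lei and Ding 2021; Lu, Yang and Wang 2023; Zhao, Wang, Liu and Zhang 2024). The second restricts the randomization by a specified balance criterion and derives the limit law for that criterion (Morgan and Rubin 2012; Li, Ding and Rubin 2018). Its proofs start from a list of statistics through which the rule acts. A rule that trains a classifier to tell the groups apart, or that runs a long numerical search, comes with no such list.

We show that a list exists whenever the design has relative entropy $o(N)$ to independent assignment. Reveal the assignments in random order, and record each subject's probability of treatment given those already revealed. The leading principal components of these probabilities serve as covariates. Asymptotically, they account for everything the design does to a linear statistic with sufficiently spread-out coefficients (Theorem 4.1). Normal inference and the dominance theorem then extend to all such designs, with no assumption on the form of the rule or on the leverages of the covariates (Theorems 4.2 and 4.3).

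One qualification is unavoidable. A design may fix some subjects' assignments outright, and their effects then cannot be learned. Our general target is therefore the average effect over all but a vanishing fraction of the subjects. Section 4.4 gives conditions under which this distinction disappears.

## 2 Neyman framework

Subject $i=1,\dots,N$ has covariates $X_i\in\mathbb R^p$ and potential responses $T_i$ and $C_i$. These are fixed until Section 4.5.1. The assignment $W\in\{0,1\}^N$ has a known law $Q$, the *design*, and we observe $Y_i=W_iT_i+(1-W_i)C_i$. Write

$$\Delta_i=T_i-C_i,\qquad \tau_N=\frac1N\sum_i\Delta_i,\qquad S_\Delta^2=\frac1N\sum_i(\Delta_i-\tau_N)^2 .$$

Fix $\eta\in(0,1/4]$ and reference probabilities $\pi_i\in[2\eta,1-2\eta]$, which may depend on the covariates. Let $Q_0$ assign treatment independently with these probabilities. Put

$$s_i=\sqrt{\pi_i(1-\pi_i)},\qquad w_i=\frac{W_i-\pi_i}{s_i},\qquad y_i=s_i\Big(\frac{T_i}{\pi_i}+\frac{C_i}{1-\pi_i}\Big).$$

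The unadjusted estimator is

$$\hat\tau_0=\frac1N\sum_i\Big(\frac{W_iY_i}{\pi_i}-\frac{(1-W_i)Y_i}{1-\pi_i}\Big)=\tau_N+\frac{\langle w,y\rangle}{N}.$$

If exactly $n_T$ subjects are treated and $\pi_i=n_T/N$, this is the difference in means.

Let $\mathcal L$ be the space of vectors $y$ that arise when $T_i$ and $C_i$ are affine functions of $X_i$. Its dimension is at most $2p+2$. Linear adjustment with fixed coefficients gives the estimators

$$\hat\tau_\ell=\hat\tau_0-\frac{\langle w,\ell\rangle}{N},\qquad \ell\in\mathcal L .$$

Under $Q_0$ the best of them has variance $\sigma_{\rm lin}^2/N$, where

$$\sigma_{\rm lin}^2=\frac1N\min_{\ell\in\mathcal L}\|y-\ell\|^2 .$$

For constant $\pi_i$, this is the asymptotic variance that Lin obtained for the regression with interactions.

## 3 Restricted designs

We measure the restriction imposed by a design through its relative entropy

$$K=\mathbb E_Q\log\frac{Q(W)}{Q_0(W)} .$$

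Complete randomization, with $\pi_i=n_T/N$, has $K\le\log(N+1)$. Rerandomizing it by any rule with acceptance probability $a$ adds at most $\log(1/a)$. Choosing among $m$ complete randomizations by any criterion adds at most $\log m$. Complete randomization within $m$ strata, with $\pi_i$ the treated fraction in the stratum, has $K\le m\log(1+N/m)$, which is $o(N)$ when $m=o(N)$. Matched pairs have $K$ of order $N$ and lie outside our asymptotic results.

For Mahalanobis rerandomization, Li, Ding and Rubin (2018) showed that the limiting error of the difference in means is a normal variable plus an independent truncated normal variable. Li and Ding (2020) showed that regression on the balanced covariates removes the second term. Zhao and Ding (2024) and Cytrynbaum (2024) treat further families of criteria. Wang and Li (2022) let the acceptance probability vanish, provided it dominates a Berry–Esseen error, and attain the precision of perfect balance with roughly $o(\log N)$ covariates. For arbitrary criteria, Banerjee et al. (2020) bound the loss of robustness from $m$ draws by a term of order $\sqrt{\log m/N}$, without a limit law. Theorem 4.1 shows that the Li–Ding–Rubin form, a normal term plus an independent imbalance, holds throughout the range $K=o(N)$.

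Several of our tools are borrowed. That small relative entropy confines structure to few dimensions is the theme of Chang's lemma (Chang 2002; Impagliazzo, Moore and Russell 2014). The link between entropy and the energy of a drift goes back to Föllmer; see Lehec (2013) and Eldan (2018). Zahm et al. (2022) reduce dimension using eigenvectors of a related matrix of gradients, and Borusyak and Hull (2023) obtain a covariate by simulating the design. Weighting by sequential probabilities is familiar from sampling and adaptive experiments (Raj 1956; Hadad et al. 2021; Li and Zhao 2026). Such weighting produces a martingale, but by itself it gives up the balance that the design achieved. The covariates constructed below recover that balance.

## 4 Design covariate formulation

Throughout, $c$ denotes a constant that depends only on $\eta$ and may change from line to line. All proofs are in the appendix.

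### 4.1 Covariate definition through the design

Let $U_1,\dots,U_N$ be independent uniform variables on $[0,1]$, independent of $W$. Say that $j$ *precedes* $i$ if $U_j<U_i$. Let $q_i$ be the conditional probability under $Q$ that $W_i=1$, given the assignments of the subjects preceding $i$. Define

$$\mu_i=\frac{q_i-\pi_i}{s_i},\qquad \Gamma=\mathbb E[\mu\mu'],\qquad A=\Gamma+P_{\mathcal L},$$

where $P_{\mathcal L}$ is the orthogonal projection onto $\mathcal L$.

Given $\varepsilon\in(0,1]$, let $J=\{i:A_{ii}>\varepsilon^2\}$. Let $P$ be the orthogonal projection onto the vectors that vanish on $J$ and sum to zero. The *design covariates* are:

1. the constant vector;
2. the indicator of each subject in $J$;
3. the eigenvectors of $PAP$ with eigenvalue greater than $\varepsilon$.

Let $V$ be their span and $d$ its dimension. Let $H$ and $M$ be the orthogonal projections onto $V$ and $V^\perp$. None of these objects depends on the responses or on the realized assignment.

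**Theorem 4.1.** *For every design and every $\varepsilon\in(0,1]$, the following hold.*

*(a) We have $d\le c(K+p+1)/\varepsilon^2$. For all $x\in\mathbb R^N$,*

$$\|Mx\|_\infty\le2\|x\|_\infty+2\sqrt\varepsilon\,\|x\|.$$

*(b) Let $L\ge1$, $\theta\in V^\perp$ and $v\in\mathbb R^N$, with $\|\theta\|,\|v\|\le L$. Then*

$$\Big|\mathbb E e^{\mathrm i\langle\theta+v,w\rangle}-e^{-\|\theta\|^2/2}\,\mathbb E e^{\mathrm i\langle v,w\rangle}\Big|\le cL^2\big(\varepsilon^{1/6}+\|\theta\|_\infty\big)+2|\langle\theta,v\rangle| .$$

For the asymptotic results, the design, the covariates and the responses may all change with $N$. We assume

$$K+p=o(N),\qquad \frac1N\sum_i(T_i^4+C_i^4)=O(1), \tag{1}$$

and set

$$\varepsilon=\Big(\frac{K+p+1}{N}\Big)^{1/4},\qquad \sigma_N^2=\frac{\|My\|^2}{N}.$$

Then $d\le c\varepsilon^2N=o(N)$. Apply part (b) to multiples of $My/\sqrt N$ and $Hy/\sqrt N$. In the decomposition

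$$\sqrt N(\hat\tau_0-\tau_N)=\frac{\langle w,My\rangle}{\sqrt N}+\frac{\langle w,Hy\rangle}{\sqrt N}, \tag{2}$$

the first term is asymptotically $\mathcal N(0,\sigma_N^2)$, and the joint characteristic function of the two terms asymptotically factors. The second term is an imbalance in the design covariates. It may be biased, far from normal, or unbounded. We now remove it.

### 4.2 ATE estimation

Draw the order $U$ once and put $\alpha=\varepsilon^{1/4}$. Let $k_i$ be the number of subjects preceding $i$, and call $i$ *central* if $\alpha N\le k_i\le(1-\alpha)N$. Split the central subjects into

$$I=\{i\text{ central}:\ \eta\le q_i\le1-\eta\},\qquad F=\{i\text{ central}:\ i\notin I\}.$$

An observable proxy for $y_j$ is

$$\tilde y_j=s_jY_j\Big(\frac{W_j}{\pi_j^2}+\frac{1-W_j}{(1-\pi_j)^2}\Big).$$

For a central subject $i$, regress the proxies of its predecessors on the design covariates, using the covariate second moments of all $N$ subjects. The fitted value at $i$ is

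$$f_i=\frac N{k_i}\sum_{j:\,U_j<U_i}H_{ij}\tilde y_j .$$

For $i\in I$, form the augmented contrast, in the manner of Robins, Rotnitzky and Zhao (1994),

$$\psi_i=\frac{W_iY_i}{q_i}-\frac{(1-W_i)Y_i}{1-q_i}-\frac{W_i-q_i}{s_i}\,f_i .$$

The estimator and its standard error are given by

$$\hat\tau=\frac1{|I|}\sum_{i\in I}\psi_i,\qquad \widehat{SE}^{\,2}=\frac1{|I|^2}\sum_{i\in I}(\psi_i-\hat\tau)^2 .$$

Let $\tau_I$ be the average of $\Delta_i$ over $I$. These quantities may be defined arbitrarily when $I$ is empty.

**Theorem 4.2.** *Under (1), $|I|/N\to1$ in probability, and*

$$\sqrt N(\hat\tau-\tau_I)=\frac{\langle w,My\rangle}{\sqrt N}+o_P(1),\qquad N\,\widehat{SE}^{\,2}=\sigma_N^2+S_\Delta^2+o_P(1).$$

*Along any subsequence on which $\sigma_N\to\sigma$, the law of $\sqrt N(\hat\tau-\tau_I)$ converges to $\mathcal N(0,\sigma^2)$. In particular, if $\liminf\sigma_N>0$, the usual normal interval covers $\tau_I$ with at least its nominal probability in the limit.*

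The surplus $S_\Delta^2$ is the one familiar from Neyman's variance estimate. It becomes part of the true variance when the subjects are sampled.

### 4.3 Relative performance of ATE estimators

There are two natural comparisons. One is with regression in an independently randomized trial. The other is with leaving the restricted trial unadjusted, which may be very precise if the design balanced the right features.

**Theorem 4.3.** *Assume (1).*

*(a) $\sigma_N\le\sigma_{\rm lin}+o(1)$.*

*(b) Let $\ell\in\mathcal L$ be nonrandom, with $\|\ell\|^2=O(N)$. For every $x>0$, with both probabilities computed under $Q$,*

$$\Pr\big(\sqrt N|\hat\tau-\tau_I|\le x\big)\ge\Pr\big(\sqrt N|\hat\tau_\ell-\tau_N|\le x\big)-o(1).$$

Part (b) includes the unadjusted estimator, for which $\ell=0$. It also includes adjustments whose coefficients are chosen with knowledge of all the potential responses.

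The theorem has a consequence for the choice of design. Compute $V$ from $Q$, but run the trial under $Q_0$. As covariates, use the vectors $(\pi_iv_i/s_i)_i$, with $v$ ranging over a basis of $V$. Part (a), together with Corollary 4.4 below, gives an estimator of $\tau_N$ with asymptotic variance at most $\sigma_N^2+o(1)$. So any first-order gain that a design with $K=o(N)$ confers on the unadjusted estimator is also available from independent assignment followed by regression on $o(N)$ covariates.

### 4.4 Scope of inference, conditional and marginal

As in Crump et al. (2009), subjects with extreme treatment probabilities have been set aside. Their expected number, $n_F=\mathbb E|F|$, does not depend on the responses.

**Corollary 4.4.** *We always have $n_F\le K/(2\eta^2)$. Under (1), any one of the following conditions implies $\tau_I-\tau_N=o_P(N^{-1/2})$:*

*(a) $n_F=o(N^{1/3})$;*

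*(b) $n_F=o(N^{1/2})$ and the effects $\Delta_i$ are uniformly bounded;*

*(c) the effects $\Delta_i$ are all equal.*

*Theorems 4.2 and 4.3 then hold with $\tau_N$ in place of $\tau_I$.*

For bounded effects, every rerandomization rule with acceptance probability $e^{-o(\sqrt N)}$ therefore permits inference on $\tau_N$.

Over the full range $K=o(N)$, we have $n_F=0$ whenever each subject's treatment probability, given all other assignments, lies in $[\eta,1-\eta]$. Any design acquires this property, for a smaller $\eta$, if each assignment is independently redrawn from $Q_0$ with a small fixed probability. Redrawing does not increase $K$.

Some condition is needed. Force $m$ subjects into treatment and toss fair coins for the others, so that $K=m\log2$. Changing the forced subjects' control responses from 0 to 1 moves $\tau_N$ by $m/N$ and leaves the data unchanged. If $m/\sqrt N\to\infty$, no estimator of $\tau_N$ is $\sqrt N$-consistent for both sets of responses.

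The results also apply conditionally. Let $B$ be any function of $W$, such as a rounded balance table. Conditioning on $B$ gives a new design, as in Pashley, Basse and Miratrix (2021). Its relative entropy averages to $K$ plus the entropy of $B$. Suppose that (1) holds and that the entropy of $B$ is $o(N)$. By Markov's inequality, Theorems 4.2 and 4.3 then hold conditionally on $B$, for values of $B$ of total probability tending to one. The estimator and the set $I$ are computed from the conditional design.

### 4.5 Alternative conditions

#### 4.5.1 Random X

Now let $(X_i,T_i,C_i)$ be independent draws from a fixed population with $\mathbb E[T^4+C^4]<\infty$, and let $\tau=\mathbb E[T-C]$. The design may depend on all the sampled covariates. Given them, $W$ is independent of the responses. Let $\pi_i=\pi(X_i)$ for a fixed function $\pi$ with values in $[2\eta,1-2\eta]$. Both $K$ and $n_F$ are now functions of the covariates.

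To form $\mathcal L$, use the first $p$ members of a fixed sequence of square-integrable functions of $X$ whose span is dense in $L^2$. Let $p\to\infty$ with $p=o(N)$.

**Corollary 4.5.** *Suppose that $K=o_P(N)$ and that one of the following holds: $n_F=o_P(N^{1/3})$; or $n_F=o_P(N^{1/2})$ and $T-C$ is bounded; or $\mathbb E[T-C\mid X]$ is constant. Then $\sqrt N(\hat\tau-\tau)$ converges in law to $\mathcal N(0,v_*)$, and $N\widehat{SE}^{\,2}\to v_*$ in probability, where*

$$v_*=\mathbb E\Big[\frac{\operatorname{Var}(T\mid X)}{\pi(X)}+\frac{\operatorname{Var}(C\mid X)}{1-\pi(X)}\Big]+\operatorname{Var}\big(\mathbb E[T-C\mid X]\big).$$

This is Hahn's (1998) efficiency bound for independent assignment. The last of the three conditions is the constant offset between response surfaces considered by Pitkin et al.

#### 4.5.2 Constant effects

When effects are constant, no weighting or sequential fitting is needed.

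**Corollary 4.6.** *In the framework of Section 2, assume (1) and $\liminf\sigma_N>0$. Suppose that the $\pi_i$ are all equal and that the $\Delta_i$ are all equal. Let $\hat\tau_{\rm OLS}$ be the coefficient of $W$ in the ordinary least squares regression of $Y$ on $W$ and a basis of $V$. Then*

$$\hat\tau_{\rm OLS}-\hat\tau=o_P(N^{-1/2}),$$

*and $\hat\tau_{\rm OLS}-\tau_N$, divided by its classical homoscedastic standard error, converges in law to $\mathcal N(0,1)$.*

In this sense, every design with $K=o(N)$ relative to a common assignment probability justifies an analysis of covariance, and the design determines which one.

#### 4.5.3 Relative entropy of order N

Once $K$ is a fixed fraction of $N$, however small, the precision in Theorem 4.3(a) can be out of reach for every estimator. Let $Z$ denote a standard normal variable.

**Proposition 4.7.** *For each $\kappa\in(0,1/2)$ there are designs with $\pi_i=1/2$ and $K\le\kappa N$ for which, with $p=0$, no estimator $\tilde\tau$ satisfies*

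$$\Pr\big(\sqrt N|\tilde\tau-\tau_N|\le1\big)\ge\Pr(\sigma_{\rm lin}|Z|\le1)-o(1)$$

*for all response arrays with constant effects and bounded average fourth moments.*

### 4.6 Illustration

Take one bounded covariate $X$ whose empirical variance stays away from zero. Let $u$ be a unit vector orthogonal to the constant and to $X$, with $\sqrt N u$ bounded. For example, $u$ could be a standardized quadratic term. Toss fair coins and condition on $|\langle u,w\rangle|\ge2$. This is the law of a trial in which a balance check on $u$ has come out significant.

Suppose that $T_i=C_i=\sqrt N u_i$. The regression on $X$ with interactions has $t$-statistic $\langle u,w\rangle+o_P(1)$. Its nominal 95% interval therefore has limiting coverage zero.

The design covariates recover $u$, in the sense that $\|Mu\|\to0$. Otherwise, by Theorem 4.1, some subsequential limit of the tight sequence $\langle u,w\rangle$ would have a nondegenerate independent normal component. That limit would put mass on $(-2,2)$, which the design forbids.

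## 5 Conclusion

The case for regression adjustment does not depend on complete randomization or on a particular balance criterion. Under (1), a design acts on the unadjusted estimator through $o(N)$ covariates that can be read off from its law. Adjusting for them restores normal inference and retains the precision that the restriction provided, within the scope described in Section 4.4.

The results assume that $q_i$ and $\Gamma$ are available exactly. Computing them may be expensive, and we have not analyzed Monte Carlo approximations. The tuning constants were chosen for the proofs, and we make no claim about performance in small trials.

## 6 Technical appendix

### Preliminaries

Since $s_i^2\ge\eta$, the variables $w_i$, $\mu_i$ and $\xi_i=w_i-\mu_i$ are bounded by $\eta^{-1/2}$. Also,

$$w_i^2=1+\gamma_iw_i,\qquad \gamma_i=(1-2\pi_i)/s_i .$$

Given $U$, the $\xi_i$ taken in order are martingale differences. Call a vector $g$ *predictable* if each $g_i$ is a function of $U$ and of the assignments preceding $i$. For such $g$, with $\circ$ denoting the entrywise product,

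$$\mathbb E\langle g,\xi\rangle^2\le c\,\mathbb E\|g\|^2,\qquad \mathbb E\|H(g\circ\xi)\|^2\le c\sum_iH_{ii}\,\mathbb Eg_i^2 . \tag{3}$$

For each order, the chain rule expresses $K$ as the sum over $i$ of the expected relative entropy of $\mathrm{Bernoulli}(q_i)$ to $\mathrm{Bernoulli}(\pi_i)$. Pinsker's inequality gives

$$\sum_i\mathbb E(q_i-\pi_i)^2\le K/2,\qquad \operatorname{tr}\Gamma\le K/(2\eta). \tag{4}$$

Off $J$ we have $\Gamma_{ii}\le\varepsilon^2$. So, writing $w=\xi+\mu$, every nonrandom $b$ that vanishes on $J$ satisfies

$$\mathbb E|\langle b,w\rangle|\le c\|b\|+\varepsilon\|b\|_1 . \tag{5}$$

Finally, every $\theta\in V^\perp$ vanishes on $J$ and satisfies

$$\theta'\Gamma\theta+\|P_{\mathcal L}\theta\|^2=\theta'PAP\theta\le\varepsilon\|\theta\|^2 . \tag{6}$$

The next lemma shows that $\Gamma$ also controls what a random subset of the assignments reveals about the rest. Put

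$$m_i(B)=\mathbb E[w_i\mid W_B],\qquad R_t=\{j:U_j\le t\},\qquad \nu_i(t)=m_i(R_t)\,1\{U_i>t\}.$$

**Lemma 6.1.** *For every $r\in(0,1)$, $\ \mathbb E[\nu(r)\nu(r)']\preceq\Gamma+\operatorname{diag}\Gamma$.*

*Proof.* Given $U_i=t$, the set of predecessors of $i$ is distributed as $R_t\setminus\{i\}$. Hence

$$\Gamma_{ii}=\int_0^1\mathbb E\,m_i(R_t\setminus\{i\})^2\,dt=\int_0^1\frac{\mathbb E\,\nu_i(t)^2}{1-t}\,dt .$$

Let $i\ne j$. On the event $U_j<U_i$, conditioning on $U$ and on the assignments preceding $j$ replaces $\mu_i\mu_j$ by $m_i(B)m_j(B)$, where $B$ is the set of predecessors of $j$. With $B_t=R_t\setminus\{i,j\}$, this gives

$$\mathbb E[\mu_i\mu_j;\,U_j<U_i]=\int_0^1(1-t)\,\mathbb E[m_i(B_t)m_j(B_t)]\,dt=\int_0^1\frac{\mathbb E[\nu_i(t)\nu_j(t)]}{1-t}\,dt .$$

The event $U_i<U_j$ contributes the same amount. Therefore

$$\Gamma+\operatorname{diag}\Gamma=2\int_0^1\frac{\mathbb E[\nu(t)\nu(t)']}{1-t}\,dt . \tag{7}$$

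Let $\mathcal G_t$ be generated by $(R_{t'})_{t'\le t}$ and $W_{R_t}$. Then $\nu_i(t)=\mathbb E[w_i1\{U_i>t\}\mid\mathcal G_t]$. For $t\ge r$ it follows that

$$\mathbb E[\nu(t)\mid\mathcal G_r]=\frac{1-t}{1-r}\,\nu(r).$$

By Jensen's inequality, the integrand in (7) is at least $(1-t)(1-r)^{-2}\,\mathbb E[\nu(r)\nu(r)']$ on $[r,1]$. It is positive semidefinite elsewhere. Since $2\int_r^1(1-t)\,dt=(1-r)^2$, the lemma follows. ∎

### Proof of Theorem 4.1

*Part (a).* By (4), $\operatorname{tr}A\le K/(2\eta)+2p+2$. The set $J$ has at most $\operatorname{tr}A/\varepsilon^2$ elements, and $PAP$ has at most $\operatorname{tr}A/\varepsilon$ eigenvalues above $\varepsilon$. This bounds $d$.

Let $H_1$ project onto the corresponding eigenvectors. Then $M=P-H_1$ and $H_1\preceq PAP/\varepsilon$. Each column of $P$ vanishes on $J$ and has $\ell_1$ norm at most 2. Since $A$ is positive semidefinite, $|A_{jk}|\le\varepsilon^2$ for $j,k\notin J$. Hence $(PAP)_{ii}\le4\varepsilon^2$ and $(H_1)_{ii}\le4\varepsilon$. It follows that $|(Px)_i|\le2\|x\|_\infty$ and $|(H_1x)_i|\le2\sqrt\varepsilon\|x\|$.

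*Part (b).* We delete a few subjects at random and then derive a differential equation for the characteristic function, in the manner of Tikhomirov (1980).

Set $\rho=\varepsilon^{1/3}/2$, $R=R_{1-\rho}$ and $\nu=\nu(1-\rho)$. For $t\in[0,1]$ define

$$a=\frac{t\theta+v}{1-\rho},\qquad \Phi=\exp\Big(\mathrm i\sum_{j\in R}a_jw_j\Big),\qquad \varphi(t)=\mathbb E\Phi .$$

Note that $\|a\|\le4L$. Given $w$, the sum in the exponent has mean $\langle t\theta+v,w\rangle$ and variance at most $c\rho L^2$. Hence

$$\big|\varphi(t)-\mathbb Ee^{\mathrm i\langle t\theta+v,w\rangle}\big|\le cL\sqrt\rho . \tag{8}$$

Let

$$G=\prod_j\big(\rho+(1-\rho)e^{\mathrm ia_jw_j}\big),$$

and let $G_j$ be the same product without its $j$th factor. Then $\varphi(t)=\mathbb EG$, $|G|\le1$, $|G_j|\le1$ and $|G_j-G|\le c|a_j|$. Differentiating and expanding the exponential,

$$\varphi'(t)=\mathrm i\,\mathbb E\sum_j\theta_jw_je^{\mathrm ia_jw_j}G_j=\mathrm i\,\mathbb E\sum_j\theta_jw_jG_j-\mathbb E\Big[G\sum_j\theta_ja_jw_j^2\Big]+\mathrm{Rem}, \tag{9}$$

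where $|\mathrm{Rem}|\le c\sum_j|\theta_j|a_j^2\le cL^2\|\theta\|_\infty$.

For the first term, observe that $\mathbb E[1\{j\notin R\}\Phi\mid w]=\rho G_j$. Moreover, $\Phi$ is a function of $R$ and $W_R$. So

$$\mathbb E\sum_j\theta_jw_jG_j=\frac1\rho\,\mathbb E\Big[\Phi\sum_{j\notin R}\theta_jw_j\Big]=\frac1\rho\,\mathbb E\big[\Phi\,\langle\theta,\nu\rangle\big].$$

By Lemma 6.1 and (6), $\mathbb E\langle\theta,\nu\rangle^2\le(\varepsilon+\varepsilon^2)\|\theta\|^2$. The first term of (9) therefore has modulus at most $L\sqrt{2\varepsilon}/\rho$.

For the second term, write

$$\sum_j\theta_ja_jw_j^2=\langle\theta,a\rangle+\langle b,w\rangle,\qquad b_j=\gamma_j\theta_ja_j .$$

The vector $b$ vanishes on $J$, with $\|b\|\le cL\|\theta\|_\infty$ and $\|b\|_1\le cL^2$. By (5), $\mathbb E|\langle b,w\rangle|\le cL^2(\|\theta\|_\infty+\varepsilon)$. Also,

$$\big|\langle\theta,a\rangle-t\|\theta\|^2\big|\le2\rho L^2+2|\langle\theta,v\rangle| .$$

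Collecting these bounds,

$$\big|\varphi'(t)+t\|\theta\|^2\varphi(t)\big|\le cL^2\big(\varepsilon^{1/6}+\|\theta\|_\infty\big)+2|\langle\theta,v\rangle| .$$

The same bound holds for the modulus of

$$\varphi(1)-e^{-\|\theta\|^2/2}\varphi(0)=\int_0^1e^{-(1-t^2)\|\theta\|^2/2}\big(\varphi'(t)+t\|\theta\|^2\varphi(t)\big)\,dt .$$

Applying (8) at $t=0$ and $t=1$ completes the proof. ∎

### Proof of Theorem 4.2

Write $\theta=My$ and $r_i=|T_i|+|C_i|$. By (1), $\|y\|^2=O(N)$ and $\|y\|_\infty=O(N^{1/4})$. Hence $\|\theta\|^2=O(N)$, and Theorem 4.1(a) gives $\|\theta\|_\infty=o(\sqrt N)$.

The numbers $H_{ii}$ and $\Gamma_{ii}$ are bounded, and their sums are $O(\varepsilon^2N)$. By Cauchy–Schwarz and (1),

$$\sum_i(H_{ii}+\Gamma_{ii})\,r_i^2=O(\varepsilon N). \tag{10}$$

At most $3\alpha N$ subjects are not central, and $i\in F$ implies $|q_i-\pi_i|>\eta$. Thus

$$\Pr(i\notin I)\le3\alpha+c\,\Gamma_{ii}. \tag{11}$$

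Together with (4), this shows that $|I|/N\to1$ in probability.

*Step 1: the fitted values.* We have $\tilde y=y+\delta\circ w$, where

$$\delta_i=s_i^2\Big(\frac{T_i}{\pi_i^2}-\frac{C_i}{(1-\pi_i)^2}\Big),\qquad |\delta_i|\le cr_i .$$

Fix $k$ with $\alpha N\le k\le(1-\alpha)N$. Let $\chi$ be the indicator vector of the first $k$ subjects, and let $f^{(k)}=(N/k)H(\chi\circ\tilde y)$. Then

$$f^{(k)}-Hy=H\Big(\frac Nk\chi\circ y-y\Big)+\frac NkH(\chi\circ\delta\circ\xi)+\frac NkH(\chi\circ\delta\circ\mu).$$

The first term is the error of a total estimated from a simple random sample. Its expected squared norm is at most $(N/k)\sum_iH_{ii}y_i^2$. By (3), that of the second is at most $c(N/k)^2\sum_iH_{ii}\delta_i^2$. Since $H$ is a contraction, that of the third is at most $(N/k)^2\sum_i\Gamma_{ii}\delta_i^2$. So (10) gives, uniformly in $k$,

$$\mathbb E\|f^{(k)}-Hy\|^2=O(\varepsilon N/\alpha^2).$$

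Given $W$ and the first $k$ subjects, the next subject $i$ is uniform among the remaining $N-k\ge\alpha N$, and $f_i=f_i^{(k)}$. Its expected squared error is therefore $O(\varepsilon/\alpha^3)=O(\alpha)$. Summing over $k$,

$$\mathbb E\sum_{i\text{ central}}\big(f_i-(Hy)_i\big)^2=o(N). \tag{12}$$

*Step 2: linearization.* For $i\in I$, direct calculation gives $\psi_i=\Delta_i+\xi_ig_i$, where

$$g_i=s_i\Big(\frac{T_i}{q_i}+\frac{C_i}{1-q_i}\Big)-f_i .$$

Set $g_i=0$ for $i\notin I$. Then $g$ is predictable. For $i\in I$,

$$|g_i-\theta_i|\le c\,r_i|\mu_i|+|f_i-(Hy)_i| .$$

Since $\theta$ vanishes on $J$, (11) gives

$$\mathbb E\sum_{i\notin I}\theta_i^2\le(3\alpha+c\varepsilon^2)\|\theta\|^2 .$$

With (10) and (12), these bounds yield $\mathbb E\|g-\theta\|^2=o(N)$. Now

$$|I|(\hat\tau-\tau_I)=\langle\xi,g\rangle=\langle w,\theta\rangle-\langle\mu,\theta\rangle+\langle\xi,g-\theta\rangle .$$

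By (3) and (6), the last two terms have second moment $o(N)$, and the first has second moment $O(N)$. This proves the expansion.

For the normal limit, apply Theorem 4.1(b) to $t\theta/\sqrt N$ and $v=0$, for each fixed real $t$, and use Lévy's continuity theorem.

*Step 3: the standard error.* Set $\psi_i=0$ for $i\notin I$, and let $\psi_i^*=\Delta_i+w_i\theta_i$. For every $i$,

$$\psi_i-\psi_i^*=-\Delta_i1\{i\notin I\}+\xi_i(g_i-\theta_i)-\mu_i\theta_i .$$

By (10), (11), Step 2 and the bound $\Gamma_{ii}\le\varepsilon^2$ off $J$, we get $\mathbb E\|\psi-\psi^*\|^2=o(N)$.

The mean of the $\psi_i^*$ is $\tau_N+o_P(1)$. Their sum of squares is

$$\|\psi^*\|^2=\|\Delta\|^2+\|\theta\|^2+\langle b,w\rangle,\qquad b_i=2\Delta_i\theta_i+\gamma_i\theta_i^2 .$$

This $b$ vanishes on $J$, with $\|b\|=O(\sqrt N\,\|\theta\|_\infty)=o(N)$ and $\|b\|_1=O(N)$. By (5), $\langle b,w\rangle=o_P(N)$. Therefore

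$$N\widehat{SE}^{\,2}=\frac N{|I|}\Big(\frac{\|\psi\|^2}{|I|}-\hat\tau^2\Big)=\sigma_N^2+S_\Delta^2+o_P(1).$$

The coverage statement follows by passing to subsequences on which $\sigma_N$ and $S_\Delta$ converge. ∎

### Proof of Theorem 4.3

*Part (a).* For any $x$, (6) gives $|\langle Mx,P_{\mathcal L}x\rangle|\le\sqrt\varepsilon\,\|Mx\|\,\|x\|$. Also,

$$\|Mx\|^2=\langle Mx,x-P_{\mathcal L}x\rangle+\langle Mx,P_{\mathcal L}x\rangle .$$

Hence

$$\|Mx\|\le\|x-P_{\mathcal L}x\|+\sqrt\varepsilon\,\|x\| . \tag{13}$$

Take $x=y$.

*Part (b).* Put $\theta=My/\sqrt N$ and $v=(Hy-\ell)/\sqrt N$, so that

$$\sqrt N(\hat\tau_\ell-\tau_N)=\langle\theta+v,w\rangle .$$

Both vectors have bounded norm, and $\|\theta\|_\infty\to0$. By (6), $\langle\theta,v\rangle=-\langle\theta,\ell\rangle/\sqrt N\to0$. Let $Z$ be standard normal and independent of $w$. By Theorem 4.1(b), the characteristic functions of $\langle\theta+v,w\rangle$ and of $\sigma_NZ+\langle v,w\rangle$ differ by $o(1)$ at every point.

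Fix $\beta>0$. Let $h$ equal 1 on $[-x,x]$, vanish outside $[-x-\beta,x+\beta]$, and be linear in between. Its Fourier transform is integrable. Fourier inversion and dominated convergence give

$$\Pr\big(\sqrt N|\hat\tau_\ell-\tau_N|\le x\big)\le\mathbb E\,h\big(\sigma_NZ+\langle v,w\rangle\big)+o(1)\le\Pr(\sigma_N|Z|\le x+\beta)+o(1).$$

The last step uses the fact that, among intervals of a given length, the centered one has the largest normal probability. Tightness of $\langle v,w\rangle$ is not needed.

Pass to any subsequence on which $\sigma_N\to\sigma$, and let $\beta\downarrow0$. The upper limit of the left side is at most $\Pr(\sigma|Z|\le x)$. By Theorem 4.2, this is the limit of $\Pr(\sqrt N|\hat\tau-\tau_I|\le x)$. ∎

### Proof of Corollary 4.4

The bound on $n_F$ follows from (4) and Markov's inequality. Next,

$$|I|(\tau_I-\tau_N)=-\sum_{i\text{ not central}}(\Delta_i-\tau_N)-\sum_{i\in F}(\Delta_i-\tau_N). \tag{14}$$

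The noncentral subjects form a simple random sample of size at most $3\alpha N$. So the first sum has second moment at most $3\alpha NS_\Delta^2=o(N)$.

By Hölder's inequality and (1), the second sum is $O(|F|^{3/4}N^{1/4})$. It is $O(|F|)$ for bounded effects and zero for constant effects. Under each of (a), (b) and (c) it is therefore $o_P(\sqrt N)$. ∎

### Proof of Corollary 4.5

Every subsequence has a further subsequence along which (1), and any assumed condition on $n_F$, holds almost surely. The preceding results therefore apply conditionally on the sample, with convergence in probability.

Write $y=\bar y+\zeta$, where $\bar y_i=\mathbb E[y_i\mid X_i]$. Since $H$ depends only on the covariates,

$$\mathbb E\big[\|H\zeta\|^2\mid X_1,\dots,X_N\big]=\sum_iH_{ii}\operatorname{Var}(y_i\mid X_i)\le\Big(d\sum_i\operatorname{Var}(y_i\mid X_i)^2\Big)^{1/2}=o_P(N).$$

Approximate $\mathbb E[T\mid X]$ and $\mathbb E[C\mid X]$ in $L^2$ by fixed finite combinations of the regressors. The law of large numbers then gives $\|\bar y-P_{\mathcal L}\bar y\|^2=o_P(N)$. By (13), $\|M\bar y\|^2=o_P(N)$. Thus $\sigma_N^2\to\sigma^2=\mathbb E\zeta_1^2$ in probability.

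Apply the identity

$$\pi(1-\pi)\Big(\frac a\pi+\frac b{1-\pi}\Big)^2+(a-b)^2=\frac{a^2}\pi+\frac{b^2}{1-\pi}$$

with $a=T-\mathbb E[T\mid X]$ and $b=C-\mathbb E[C\mid X]$. Taking expectations gives $\sigma^2+\operatorname{Var}(T-C)=v_*$. The claim about $\widehat{SE}$ now follows from Theorem 4.2.

Under either condition on $n_F$, Corollary 4.4 gives $\tau_I-\tau_N=o_P(N^{-1/2})$. Suppose instead that $\mathbb E[T-C\mid X]$ is constant. Given the covariates, $W$ and $U$, the set $I$ is fixed and the variables $\Delta_i-\tau$ are independent with mean zero. Their sum over $i\notin I$ has conditional variance at most

$$\Big((N-|I|)\sum_i\operatorname{Var}(\Delta_i\mid X_i)^2\Big)^{1/2}=o_P(N).$$

Also, $(N-|I|)(\tau_N-\tau)=o_P(\sqrt N)$. By (14), again $\tau_I-\tau_N=o_P(N^{-1/2})$.

In all cases, then,

$$\sqrt N(\hat\tau-\tau)=\sqrt N(\hat\tau-\tau_I)+\sqrt N(\tau_N-\tau)+o_P(1).$$

Given the sample, the characteristic function of the first term converges in probability to that of $\mathcal N(0,\sigma^2)$. The second term is a function of the sample and converges in law to $\mathcal N(0,\operatorname{Var}(T-C))$. Their sum therefore converges in law to $\mathcal N(0,v_*)$. ∎

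### Proof of Corollary 4.6

Let $s$ be the common value of the $s_i$. Since $V$ contains the constants, $MW=sMw$ and $\theta=My=MC/s$. As $Y=C+\tau_NW$,

$$\hat\tau_{\rm OLS}-\tau_N=\frac{\langle w,\theta\rangle}{\|Mw\|^2},\qquad RSS=s^2\Big(\|\theta\|^2-\frac{\langle w,\theta\rangle^2}{\|Mw\|^2}\Big).$$

By (3) and (4),

$$\|w\|^2=N+\sum_i\gamma_iw_i=N+o_P(N),\qquad \mathbb E\|Hw\|^2\le cd+2\operatorname{tr}\Gamma=o(N).$$

Hence $\|Mw\|^2/N\to1$ in probability, and $\hat\tau_{\rm OLS}$ has the expansion in Theorem 4.2. The classical variance estimate is

$$\frac{RSS}{(N-d-1)\,s^2\|Mw\|^2}=\frac{\sigma_N^2+o_P(1)}N .$$

Both claims follow. ∎

### Proof of Proposition 4.7

Form $m=\lfloor\kappa N\rfloor$ disjoint pairs and leave the other subjects as singletons. Assign each of these $n=N-m$ clusters as a whole by an independent fair coin. Then $K=m\log2\le\kappa N$.

Give each cluster an independent standard normal variable $Z_j$. For its members, set $C_i=a+Z_j$ and $T_i=C_i+\tau$. Take the $Z_j$ from two fixed infinite sequences, one for the pairs and one for the singletons. For any bounded sequence of parameters $(a,\tau)$, the resulting arrays almost surely have bounded average fourth moments and $\sigma_{\rm lin}\to2$.

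If $\tilde\tau$ had the stated property, Fatou's lemma would give, along every such parameter sequence,

$$\limsup_N\Pr\big(\sqrt N|\tilde\tau-\tau|>1\big)\le\Pr(2|Z|>1), \tag{15}$$

where the probability now also averages over the $Z_j$.

The data amount to $n$ independent observations from the Gaussian regression $Y=a+\tau W+Z$. In this model the information bound for $\tau$ is 4. Fix $b\in(\sqrt{1-\kappa},1)$. The local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) states that

$$\sup_{D}\ \liminf_{n}\ \max_{h\in D}\ \Pr\nolimits_{(a,\tau)=h/\sqrt n}\big(\sqrt n|\tilde\tau-\tau|>b\big)\ge\Pr(2|Z|>b),$$

where $D$ ranges over the finite subsets of $\mathbb R^2$. For large $N$, the event here implies the event in (15). Since $b<1$, this is a contradiction. ∎
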